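# Limits of the Combinatorial Bounds for Target Set Selection: Hardness and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

An opinion, a product or a fault can take over a network one member at a time. In the threshold model, a vertex $v$ turns *active* when $t(v)$ of its (in-)neighbors are active, and a *perfect target set* is an initial set from which the activity reaches all $n$ vertices. Ackerman, Ben-Zwi and Wolfovitz bounded the minimum size of such a set using only the degrees and the thresholds. It is at most $U=\sum_v t(v)/(\deg(v)+1)$, and in undirected graphs it is at least an edge-counting quantity $L$.

We show how far an efficient algorithm can go beyond these bounds. Fix the proportions of finitely many degree–threshold pairs with $2\le t\le \deg-2$, where the thresholds are all at least half the degrees or all at most half the degrees. On graphs with these proportions it is NP-hard to distinguish an optimum of at most $L+\epsilon n$ from an optimum of at least $cU$, where $c>0$ is an absolute constant. The reduction is from Unique Games, whose NP-hardness we take from a recent preprint. It follows that, unless P = NP, the best approximation ratio for strict majority thresholds in $d$-regular graphs is $\Theta(d)$. Selecting every vertex is therefore optimal up to a constant factor.

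We also prove an unconditional stability theorem for digraphs with large in-degrees and with $t(v)/\deg_{\rm in}(v)$ bounded away from 0 and 1. The optimum is $U-o(n)$ exactly when the digraph is close to a disjoint union of quasirandom pieces, on each of which this ratio is nearly constant. Otherwise a polynomial-time algorithm saves a linear number of vertices.

## 1 Introduction

People often adopt a behavior once enough of their acquaintances have adopted it, and a processor that relies on majority voting fails once enough of its neighbors have failed. A marketer wants to know how few people must be persuaded in order to win a whole population [11]. The designer of a distributed system needs the same number, since it measures how many faults can be tolerated [18].

Both situations are described by a digraph $G=(V,E)$ with thresholds $1\le t(v)\le\deg_{\rm in}(v)$. An undirected edge counts in both directions. At the start, the vertices of a set $S$, the *seeds*, are active. Afterwards any vertex $v$ with at least $t(v)$ active in-neighbors becomes active and stays so. If all vertices end up active, $S$ is a *perfect target set*. Equivalently, $V$ has a linear order in which every $v\notin S$ is preceded by at least $t(v)$ of its in-neighbors [1]. We call this an *activation order*.

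**Minimum Perfect Target Set:**

*Input:* A (di)graph $G$ with thresholds $t$.

*Problem:* Find a perfect target set of the least possible size, denoted by $\mathrm{opt}(G)$.

Chen [5] proved that this problem is hard to approximate within $2^{\log^{1-\epsilon}n}$. Charikar, Naamad and Wirth [4] obtained the factor $n^{1/2-\epsilon}$ from a conjecture on planted dense subgraphs. On the positive side, Ackerman, Ben-Zwi and Wolfovitz [1] gave two general bounds. A random order yields, in polynomial time, a perfect target set of size at most

$$U(G)=\sum_{v\in V}\frac{t(v)}{\deg_{\rm in}(v)+1}\tag{1}$$

(for undirected graphs see also [2]). In an undirected graph each edge helps to activate at most one of its ends, so $\mathrm{opt}(G)$ is at least

$$L(G)=\min\Big\{|S| : \sum_{v\notin S}t(v)\le|E|\Big\}.\tag{2}$$

For thresholds above one half these bounds give approximation ratios that do not depend on $n$. Let $\delta$ and $\Delta$ be the minimum and maximum degrees. The ratio is $O(\Delta)$ for *strict majority* thresholds, $t(v)=\lceil(\deg(v)+1)/2\rceil$. It is $O(\Delta/(\delta(2\vartheta-1)))$ for $t(v)=\lceil\vartheta\deg(v)\rceil$ with $\vartheta>1/2$.

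Feige and Kogan [7] noted that some dependence on $\Delta$ is unavoidable for strict majority. For threshold 2, they proved APX-hardness in 4-regular graphs, and Unique Games hardness of every constant ratio in graphs of maximum degree 5 and average degree 4. Tight results are known at the extreme $t(v)=\deg_{\rm in}(v)$, which is Vertex Cover [13] or Directed Feedback Vertex Set [19]. We know of no earlier lower bound for strict majority that is linear in $\Delta$.

Our first contribution shows that the whole gap between (1) and (2) is computationally hard, up to an absolute constant. Prescribe the proportions of finitely many pairs $(d,t)$ with $2\le t\le d-2$, such that $t\ge d/2$ for all pairs or $t\le d/2$ for all pairs. For undirected graphs with these proportions, it is NP-hard to distinguish

$$\mathrm{opt}(G)\le L(G)+\epsilon n\qquad\text{from}\qquad \mathrm{opt}(G)\ge c\,U(G)$$

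(Theorem 3.2). The constant $c$ depends neither on $\epsilon$ nor on the degrees and thresholds. Hence, unless P = NP, the best ratio for threshold $t>d/2$ in $d$-regular graphs is $\Theta(d/(2t-d))$. The factor $\Delta/\delta$ for irregular graphs is necessary as well, when $\vartheta<1$ and $\delta$ is large enough.

These hardness results use the NP-hardness of Unique Games, conjectured by Khot [12] and proved in the recent preprint [16]. Without that preprint they hold under the Unique Games Conjecture.

Our second contribution determines when (1) is asymptotically tight, for digraphs with large in-degrees and with $t(v)/\deg_{\rm in}(v)$ bounded away from 0 and 1. Disjoint cliques attain (1) exactly [1]. Zehmakan [20] showed, for a non-monotone variant of the process, that good spectral expanders also need about $\vartheta n$ seeds. We prove a converse: the only near-extremal examples are approximate disjoint unions of quasirandom pieces, each with a nearly constant relative threshold (Theorem 4.4). No regularity or density is assumed.

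The proof is algorithmic. In this range, whenever $\mathrm{opt}(G)\le U(G)-\epsilon n$, we find a perfect target set of size $U(G)-\Omega(\epsilon^{12}n)$. So the random order can be improved whenever it is not nearly optimal, although by our first result the improvement is at most a constant factor in the worst case.

**Organization.** Section 2 encodes Unique Games in 4-regular multigraphs. Section 3 passes to prescribed degrees and thresholds and derives the approximation ratios. Section 4, which is independent of the other two, proves the stability theorem. Graphs are finite and simple, and $n=|V|$. Multigraphs have no loops, and their neighbors are counted with multiplicity. "It is NP-hard to distinguish $X$ from $Y$" means that a polynomial-time reduction maps satisfiable 3SAT formulas to instances with property $X$, and unsatisfiable ones to instances with property $Y$.

## 2 A Balanced-Orientation Model for Unique Games

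Consider a 4-regular multigraph with threshold 2, and orient its edges along an activation order. If there are few seeds, almost every vertex has exactly two incoming edges. We use this balance condition as a test.

A *unique game* is a multigraph together with an alphabet $[R]$. Each edge gives two opposite arcs $a=(u,v)$ and $\bar a=(v,u)$, which carry permutations $\sigma_a$ and $\sigma_{\bar a}=\sigma_a^{-1}$ of $[R]$. A labeling $\lambda$ satisfies $a$ if $\sigma_a(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of arcs that a labeling satisfies. We need four known results.

**(A)** [16] For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\zeta$ from those of value at most $\zeta$.

**(B)** (See [6].) There are constants $D_0$ and $h_0>0$ such that for every $k$ one can construct, in time polynomial in $k$, a multigraph on $k$ vertices with degrees at most $D_0$ in which at least $h_0|X|$ edges leave every set $X$ with $|X|\le k/2$.

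**(C)** [8] If $F:\{\pm1\}^R\to\{\pm1\}$ and $\sum_{|T|\ne1}\hat F(T)^2=\alpha$, then $F$ differs from some function $\xi\mapsto\pm\xi_i$ on an $O(\alpha)$ fraction of the inputs. The implied constant is absolute.

**(D)** (Hypercontractivity; see [15].) Let $x$ be a uniform bit string, and obtain $y$ by flipping each bit independently with probability $(1-\rho)/2$, where $0\le\rho\le1$. If $X$ and $Y$ have densities $\alpha$ and $\beta$, then $\Pr[x\in X,\ y\in Y]\le(\alpha\beta)^{1/(1+\rho)}$.

**Theorem 2.1.** *Given (A), there is an absolute constant $c_0\in(0,1)$ such that the following holds for every $\epsilon>0$. For 4-regular multigraphs $H$ on $N$ vertices with all thresholds 2, it is NP-hard to distinguish $\mathrm{opt}(H)\le\epsilon N$ from $\mathrm{opt}(H)\ge c_0N$.*

*Proof.* Let $m=2^b$ be large in terms of $\epsilon$, let $\zeta<4^{-m}$, and take a unique game from (A).

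We identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$ and with the strings of $b$ bits. For $x\in\mathbb Z_m^R$ and $\nu\in(\mathbb Z_m^b)^R$, obtain $x\oplus\nu$ by flipping the $k$th bit of $x_i$ whenever $\nu_{i,k}=0$. A uniform $\nu$ thus flips each bit independently with probability $1/m$. For any vector $z$ indexed by $[R]$ and any permutation $\sigma$, define $z^\sigma$ by $z^\sigma_{\sigma(i)}=z_i$. Let $\mathcal B$ be the set of quadruples $q=(q_1,\dots,q_4)$ of vectors in $\{\pm1\}^R$ with sum zero, and write $q^\sigma=(q_1^\sigma,\dots,q_4^\sigma)$.

*Wires.* A *site* is a tuple $(a,\nu,x,q)$, where $a$ is an arc, $\nu$ and $x$ are as above, and $q\in\mathcal B$. Each site has two vertices, $A(a,\nu,x,q)$ and $B(a,\nu,x,q)$. For $j\in[4]$, the *wire* $(a,\nu,x,q,j)$ is a path from $A(a,\nu,x,q)$ to $B(a,\nu,x+q_j,q)$, with addition modulo $m$. Every $A$- or $B$-vertex is an end of four wires, one for each $j$. Let $W$ be the set of wires.

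Suppose that $a=(u,v)$ and $\sigma=\sigma_a$. The *type* of the wire $(a,\nu,x,q,j)$ is $(u,x,q_j)$, and its *partner* is

$$(\bar a,\ \nu^\sigma,\ (x\oplus\nu)^\sigma,\ q^\sigma,\ j).$$

Partnership is a perfect matching of $W$. Let $K$ be the multigraph on $W$ formed by this matching and by one expander from (B) on the wires of each type. Its degrees are at most $D=D_0+1$. Greedily give it a proper edge coloring with colors $1,\dots,2D$.

*Couplers.* On each wire, the $A$-end has position 0 and the $B$-end has position 1. For every edge $e=ww'$ of $K$, of color $k$, create two vertices $e^-$ and $e^+$. Let both $w$ and $w'$ pass through them, at positions $(2k-1)/(4D+1)$ and $2k/(4D+1)$. Each wire joins its vertices in order of position, using edges of its own. In particular, $e^-$ and $e^+$ are joined by two parallel edges.

This defines a 4-regular multigraph $H$ in polynomial time. A wire has at most $2D+2$ vertices, a vertex lies on at most four wires, and $|W|/2\le N\le(2D+2)|W|$.

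*Games of large value.* Let $\lambda$ satisfy at least a $1-\zeta$ fraction of the arcs. A wire of type $(u,x,\xi)$ *proposes* the real time $x_{\lambda(u)}+\phi\,\xi_{\lambda(u)}$ for its vertex at position $\phi$. Call the wire *bad* if $x_{\lambda(u)}\in\{0,m-1\}$, or its arc is not satisfied, or its $\nu$ changes coordinate $\lambda(u)$. Seed all the vertices on bad wires. There are at most

$$(2D+2)\Big(\frac2m+\zeta+\frac bm\Big)|W|\le\epsilon N$$

seeds, provided that $m$ is large enough.

At a vertex that is not a seed, all wires propose the same time. At $A(a,\nu,x,q)$ and at $B(a,\nu,x,q)$ this time is $x_{\lambda(u)}$, since no wrap-around modulo $m$ occurs. At a coupler vertex, the two wires have the same type or are partners that are not bad. In both cases they have the same starting time and the same slope.

Moreover, the proposed time decreases along two of the four edges at such a vertex. At a coupler vertex there is one such edge on each wire. At an $A$- or $B$-vertex, two of the four slopes are $+1$ and two are $-1$. Each of these two edges leads to a seed or to a vertex with a smaller time. By induction on time every vertex becomes active, so $\mathrm{opt}(H)\le\epsilon N$.

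*Games of small value.* Suppose that $H$ has a perfect target set $S$ with $|S|\le c_0N$. We show that the game has value at least $4^{-m}>\zeta$, provided that $c_0$ is a small enough absolute constant. All constants implied by $O(\cdot)$ below are absolute.

Orient the edges forward along an activation order. The average in-degree is 2, and every vertex outside $S$ has in-degree at least 2. Hence at most $|S|$ vertices have in-degree below 2, and at most $2|S|$ have in-degree above 2. Call a wire *clean* if all its vertices have in-degree 2. All but an $O(c_0)$ fraction of the wires are clean.

Put $o(w)=1$ if the first edge of $w$ points away from its $A$-end, and $o(w)=-1$ otherwise. The two parallel edges of a coupler point the same way. So at a coupler vertex of in-degree 2, they both enter and the other two edges both leave, or conversely. It follows that every clean wire is a directed path, and that clean wires adjacent in $K$ have the same value of $o$. Also, if the four wires at an $A$-vertex are clean, their values of $o$ sum to zero.

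Let $F_{u,x}(\xi)$ be the most common value of $o$ on the wires of type $(u,x,\xi)$. Every edge of $K$ whose ends have different values meets a wire that is not clean. By (B), all but an $O(c_0)$ fraction of the wires are therefore clean and agree with the most common value of their type.

Choose $a=(u,v)$, $\nu$, $x$, $q\in\mathcal B$ and $\xi\in\{\pm1\}^R$ uniformly and independently. Put $\sigma=\sigma_a$ and $x'=(x\oplus\nu)^\sigma$. Looking at the four wires of a random site, and at a random wire and its partner, we get

$$\Pr\Big[\sum_{j=1}^4F_{u,x}(q_j)\ne0\Big]=O(c_0),\qquad \Pr\big[F_{u,x}(\xi)\ne F_{v,x'}(\xi^\sigma)\big]=O(c_0).\tag{3}$$

The coordinates of $q$ are independent, and in each coordinate any two of $q_1,\dots,q_4$ have correlation $-1/3$. So every $F:\{\pm1\}^R\to\{\pm1\}$ satisfies

$$16\Pr\Big[\sum_jF(q_j)\ne0\Big]\ge\mathbb E\Big(\sum_jF(q_j)\Big)^2=\sum_T\hat F(T)^2\Big(4+12\big(-\tfrac13\big)^{|T|}\Big)\ge3\sum_{|T|\ne1}\hat F(T)^2 .$$

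Let $\lambda_u(x)$ be the index $i$ of a function $\pm\xi_i$ nearest to $F_{u,x}$. By (C) and (3), the expected distance from $F_{u,x}$ to this function is $O(c_0)$. The same holds for $F_{v,x'}$, because $(v,x')$ and $(u,x)$ have the same distribution.

If $\lambda_v(x')\ne\sigma(\lambda_u(x))$, then the two nearest functions, evaluated at $\xi$ and at $\xi^\sigma$, read different coordinates of $\xi$. They then disagree with probability $1/2$. By (3),

$$\Pr[\lambda_v(x')=\sigma(\lambda_u(x))]\ge1-O(c_0)\ge\tfrac12 .\tag{4}$$

The last inequality fixes $c_0$, independently of $m$ and $R$.

Let $p_a$ be the probability in (4) conditioned on the arc $a$. Put $\alpha_i=\Pr_x[\lambda_u(x)=i]$ and $\beta_i=\Pr_x[\lambda_v(x)=\sigma(i)]$. Apply (D) with $\rho=1-2/m$, and use $\sum_i\sqrt{\alpha_i\beta_i}\le1$:

$$p_a\le\sum_i(\alpha_i\beta_i)^{\frac12+\frac1{2m}}\le\Big(\sum_i\alpha_i\beta_i\Big)^{\frac1{2m}} .$$

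Now label each vertex $u$ by $\lambda_u(x)$, with an independent uniform $x$ for each $u$. The arc $a$ is satisfied with probability $\sum_i\alpha_i\beta_i\ge p_a^{2m}$. By (4) and convexity, the value of the game is at least $4^{-m}$. ∎

**Note:** Encoding a label by the order that one coordinate induces on $[m]^R$ comes from the reductions for ordering problems in [9, 19]. The computation with correlation $-1/3$ is Kalai's [10], and the use of expanders to enforce consistency is due to Papadimitriou and Yannakakis [17]. The wires and couplers make it possible to run these tests inside an activation process with a soundness constant that does not depend on $\epsilon$.

## 3 Hardness for Prescribed Degrees and Thresholds

We first move to simple regular graphs with thresholds at most half the degree. The loss is proportional to $t/d$, as is the bound (1).

**Lemma 3.1.** *Fix integers $2\le t\le d/2$ and $r\ge3$. From a 4-regular multigraph $H$ on $N$ vertices one can construct in polynomial time a simple $d$-regular graph $G$ on $n$ vertices such that, with threshold 2 in $H$ and threshold $t$ in $G$,*

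$$\frac{t}{120d}\cdot\frac{\mathrm{opt}(H)}N\ \le\ \frac{\mathrm{opt}(G)}n\ \le\ \frac{\mathrm{opt}(H)}N+\frac1r .$$

*The ratio $n/N$ is an integer that depends only on $d$, $t$ and $r$.*

*Proof.* Let $H'$ consist of $r$ disjoint copies of $H$, arranged cyclically. We build a $2t$-regular multigraph $M$ that has one *cell* for each vertex $h$ of $H'$.

If $t=2k$, each cell is a single vertex. Each edge $e$ of $H'$ is replaced by $k$ parallel edges, which are said to lie *over* $e$.

If $t=2k+1$, the cell of $h$ is a star with center $z_h$ and leaves $w_{h,1},\dots,w_{h,4}$. Number the edges at each vertex of $H'$ from 1 to 4. Suppose that $e=hh'$ has number $j$ at $h$ and number $j'$ at $h'$. Over $e$ we put:

- $k-1$ edges $z_hz_{h'}$;
- $k$ edges $w_{h,i}w_{h',i}$ for each $i\in[4]$;
- one further edge $w_{h,j}w_{h',j'}$.

We also join $z_h$ by *link edges* to its counterparts in the previous and the next copy of $H$. All degrees are $4k+2$.

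To obtain $G$, replace each vertex of $M$ by a copy of $\mathbb Z_{2d}$. Replace each edge by a perfect matching $i\mapsto i+s$, using different shifts $s$ for parallel edges. Inside each copy of $\mathbb Z_{2d}$ add a $(d-2t)$-regular graph. Then $G$ is simple and $d$-regular. It inherits the cells of $M$, which all have $2d$ vertices or all have $10d$ vertices. In particular, $n\le10drN$.

For the upper bound, seed all the cells of the first copy of $H$. In every other copy, seed the cells of an optimal set for $H$. Treat the copies in order. It suffices to check in $M$ that the cell of $h$ becomes active once the previous copy and the cells across two edges at $h$ are active.

This is clear for even $t$. For odd $t$, let the two edges have numbers $i$ and $j$. Then $w_{h,i}$ and $w_{h,j}$ each have $2k+1$ edges to active vertices. Next $z_h$ has $2(k-1)+2+1=t$ such edges, counting one link edge. Finally the other two leaves have $2k+1$.

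For the lower bound, take a perfect target set $S$ of $G$ and activate the other vertices one at a time. Call a cell *heavy* once it has at least $t/12$ active vertices. Suppose that the cell of $h$ becomes heavy when $v$ is activated. We claim that at least two edges at $h$ lead to cells that are already heavy.

If not, there is an edge $e$ at $h$ such that the other three edges lead to cells that are not heavy. The link edges at $v$ and its edges over $e$ number at most $\lceil t/2\rceil\le2t/3$ in total. Its remaining neighbors lie in at most four cells, none of which is heavy yet, so fewer than $t/3$ of them are active. Thus $v$ has fewer than $t$ active neighbors, a contradiction.

Every cell becomes heavy eventually. By the claim, the cells that are heavy at the start form a perfect target set of $H'$. Hence $|S|\ge(t/12)\,r\,\mathrm{opt}(H)$, and the bound follows from $n\le10drN$. ∎

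A *profile* is a finite list of pairs $(d_1,t_1),\dots,(d_p,t_p)$, with repetitions allowed. An undirected graph with thresholds *has* this profile if its vertices split into $p$ classes of equal size, where the vertices of class $i$ have degree $d_i$ and threshold $t_i$.

**Theorem 3.2.** *Given (A), there is an absolute constant $c>0$ with the following property. Fix $\epsilon>0$ and a profile with $2\le t_i\le d_i-2$ for all $i$. Suppose that $t_i\le d_i/2$ for all $i$, or that $t_i\ge d_i/2$ for all $i$. Then for graphs $G$ with this profile it is NP-hard to distinguish $\mathrm{opt}(G)\le L(G)+\epsilon n$ from $\mathrm{opt}(G)\ge c\,U(G)$.*

*Proof.* We take $c=c_0/480$. Let $H$ come from Theorem 2.1 with $\epsilon/2$ in place of $\epsilon$, and use Lemma 3.1 with $r\ge2/\epsilon$. Taking disjoint copies of a graph does not change $\mathrm{opt}/n$. So we may assume that all the graphs supplied by the lemma have the same number $n_0\ge\max_i d_i$ of vertices.

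Suppose first that $t_i\le d_i/2$ for all $i$. Let $G$ be the disjoint union of the graphs for the pairs $(d_i,t_i)$. If $\mathrm{opt}(H)\le\epsilon N/2$, then $\mathrm{opt}(G)\le\epsilon n$. If $\mathrm{opt}(H)\ge c_0N$, then $\mathrm{opt}(G)\ge\sum_ic_0t_in_0/(120d_i)\ge c\,U(G)$.

Now suppose that $t_i\ge d_i/2$ for all $i$. Repeat each pair $2\prod_it_i$ times, and sort the new list by decreasing threshold. A graph with the new profile also has the old one. In the new list, $\sum_i(t_i-d_i/2)$ is a nonnegative multiple of every threshold, and so is the sum of the thresholds in each block of repeated pairs. Therefore some initial segment $I$ of the list satisfies $\sum_{i\in I}t_i=\sum_i(t_i-d_i/2)$. Equivalently,

$$\sum_{i\in I}d_i=\sum_{i\notin I}(2t_i-d_i).\tag{5}$$

For $i\in I$, class $i$ is an independent set of $n_0$ vertices, called *hubs*. For $i\notin I$, put $\tau_i=d_i-t_i\ge2$, and let class $i$ be the graph $G_i$ of Lemma 3.1 with degree $2\tau_i$ and threshold $\tau_i$.

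By (5), there is a bipartite multigraph between $I$ and its complement in which $i\in I$ has degree $d_i$ and $i\notin I$ has degree $2t_i-d_i$. Replace its edges by pairwise disjoint perfect matchings between the corresponding classes, and give class $i$ the threshold $t_i$. The resulting graph $G$ has the required profile. The hubs have the largest thresholds and satisfy the inequality in (2) with equality, so their number is exactly $L(G)$.

A vertex of $G_i$ has $2t_i-d_i=t_i-\tau_i$ neighbors outside $G_i$, all of them hubs. If $\mathrm{opt}(H)\le\epsilon N/2$, seed the hubs and an optimal set for threshold $\tau_i$ in each $G_i$. This gives $\mathrm{opt}(G)\le L(G)+\epsilon n$.

Conversely, every perfect target set of $G$ meets $G_i$ in a perfect target set for threshold $\tau_i$. If $\mathrm{opt}(H)\ge c_0N$, then $\mathrm{opt}(G)\ge c_0(n-L(G))/240$. Together with $\mathrm{opt}(G)\ge L(G)$, this gives $\mathrm{opt}(G)\ge cn\ge c\,U(G)$. ∎

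**Remark:** Extreme thresholds behave differently. Threshold 1 is trivial. The thresholds $\deg(v)$ and $\deg(v)-1$ give Vertex Cover and Feedback Vertex Set, which have 2-approximations whatever the degrees are (see [7]).

### 3.1 More-than-majority thresholds

When $t(v)>\deg(v)/2$ for all $v$, we have $n/2\le U(G)\le n$. Theorem 3.2 then gives the order of the best approximation ratio. The constants implied by $\Theta(\cdot)$ below are absolute.

**Corollary 3.3.** *Assume (A) and P $\ne$ NP, and fix integers $d/2<t\le d$. The best polynomial-time approximation ratio for Minimum Perfect Target Set in $d$-regular graphs with threshold $t$ is $\Theta(d/(2t-d))$. For strict majority thresholds it is $\Theta(d)$.*

*Proof.* Here $L(G)=\lceil(2t-d)n/(2t)\rceil$, so selecting all the vertices gives the ratio $2t/(2t-d)$. If $t\ge d-1$, then $d/(2t-d)\le3$ and the lower bound is trivial. Otherwise apply Theorem 3.2 to the single pair $(d,t)$ with $\epsilon=1/d$. For strict majority, $2t-d\in\{1,2\}$. ∎

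Taking $d=2T-2$ and $t=T$ shows that the $O(T)$ ratio of [1], for thresholds between $\deg(v)/2+1$ and $T$, also has the best possible order.

**Corollary 3.4.** *Assume (A) and P $\ne$ NP. Fix $1/2<\vartheta<1$ and integers $\Delta\ge\delta\ge2/(1-\vartheta)$. For graphs with degrees in $[\delta,\Delta]$ and thresholds $\lceil\vartheta\deg(v)\rceil$, the best polynomial-time approximation ratio is*

$$\Theta\Big(\frac{\Delta}{1+(2\vartheta-1)\delta}\Big).$$

*Proof.* Put $s=1+(2\vartheta-1)\delta$. Every vertex has $2t(v)-\deg(v)\ge\max\{1,(2\vartheta-1)\delta\}\ge s/2$. Hence $\Delta\cdot L(G)\ge\sum_v(t(v)-\deg(v)/2)\ge sn/4$, and selecting all the vertices gives the upper bound.

For the lower bound let $k=2\lceil\vartheta\delta\rceil-\delta\le2s$. Take the profile with $\Delta$ pairs of degree $\delta$ followed by $k$ pairs of degree $\Delta$. The assumption on $\delta$ ensures that $2\le t_i\le d_i-2$. The union of the last $k$ classes satisfies the inequality in (2), so $L(G)\le kn/\Delta$. Apply Theorem 3.2 with $\epsilon=1/\Delta$. ∎

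## 4 Stability of the Upper Bound

In this section $G$ is a digraph with minimum in-degree $\delta\ge1$, and $\vartheta(v)=t(v)/\deg_{\rm in}(v)$ is the *relative threshold* of $v$. For $f:V\to\mathbb R$ write $\mathbb Ef=\frac1n\sum_vf(v)$ and $\|f\|=\mathbb E|f|$. Then

$$\mathbb E\vartheta-1/\delta\le U(G)/n\le\mathbb E\vartheta .$$

Let $P_{vu}=1/\deg_{\rm in}(v)$ if $(u,v)\in E$, and $P_{vu}=0$ otherwise. Thus $Pf(v)$ is the average of $f$ over the in-neighbors of $v$. Given a partition of $V$, let $\Pi f(v)$ be the average of $f$ over the part that contains $v$. Define $\omega=\omega(G)$ as the least number for which some partition satisfies

$$\|\vartheta-\Pi\vartheta\|\le\omega\qquad\text{and}\qquad\|Pf-\Pi f\|\le\omega\ \text{ for every } f:V\to[0,1].\tag{6}$$

The first condition says that the relative thresholds are nearly constant on the parts. The second says that every vertex set has nearly the same share among the in-neighbors of a typical vertex as it has in the part of that vertex.

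Let $\mathrm{out}(v)$ be the fraction of the in-neighbors of $v$ that lie outside its part. Taking $f$ in (6) to be the indicator of a uniformly random union of parts gives $\mathbb E\,\mathrm{out}\le2\omega$. So a small $\omega$ means that $G$ is close to a disjoint union of quasirandom pieces. Unions of large cliques or of very good regular expanders, with one threshold on each component, are examples.

**Lemma 4.1.** $\mathrm{opt}(G)\ge U(G)-4\sqrt\omega\,n$.

*Proof.* Fix a partition satisfying (6), a perfect target set $S$, an activation order, and $\alpha>0$. In each part $Q$ distribute a total mass of $\max\{0,\sum_{v\in Q}(\vartheta(v)-\alpha)\}$, filling the vertices up to 1 in the activation order. This defines $\phi:V\to[0,1]$, whose support has at least $U(G)-\alpha n$ vertices.

Let $v\notin S$ be in the support. All earlier vertices of its part have $\phi=1$, so $\vartheta(v)\le P\phi(v)+\mathrm{out}(v)$. Also $\Pi\phi(v)=\Pi\vartheta(v)-\alpha$. Therefore

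$$\alpha\le|P\phi(v)-\Pi\phi(v)|+|\vartheta(v)-\Pi\vartheta(v)|+\mathrm{out}(v).$$

The right-hand side has average at most $4\omega$ over $V$, so there are at most $4\omega n/\alpha$ such vertices. Hence $|S|\ge U(G)-(\alpha+4\omega/\alpha)n$. Optimizing $\alpha$ proves the lemma. ∎

For the converse, put $\nabla(f)=\frac1n\sum_{v,u}P_{vu}|f(v)-f(u)|$. Let $\gamma\in(0,1]$ be the largest of the three numbers

$$\nabla(\vartheta),\qquad\max_f(\mathbb EPf-\mathbb Ef),\qquad\max_f\nabla(Pf),\tag{7}$$

where $f$ ranges over the functions $V\to[0,1]$. We show that a large $\gamma$ saves seeds, and that a small $\gamma$ forces a small $\omega$.

A *fractional solution* is a function $p:V\to[0,1]$ together with a linear order $\prec$ such that

$$\sum_{u\prec v}P_{vu}+\sum_{u\succ v}P_{vu}\,p(u)\ge\vartheta(v)\quad\text{for every }v.\tag{8}$$

The next lemma first spreads a few seeds according to a function $f$, which lowers the thresholds unevenly. It then profits from the unevenness.

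**Lemma 4.2.** *Suppose that $\eta>0$ and $2\eta\le\vartheta(v)\le1-2\eta$ for all $v$. Let $f:V\to[0,1]$ and $y=\vartheta-\eta Pf$. One can find in polynomial time a fractional solution with*

$$\mathbb Ep\le\mathbb E\vartheta-\eta(\mathbb EPf-\mathbb Ef)-\frac\eta{32}\nabla(y)^2 .$$

*Proof.* Put $g=\nabla(y)$ and $w=\eta g/4$. Let $X$ be the set of vertices $v$ with $\sum_uP_{vu}|y(u)-y(v)|\ge g/2$. These sums are at most 1 and have average $g$, so $|X|\ge gn/2$.

Obtain $r$ from $y$ by rounding the values on $X$ down to the grid $w\mathbb Z$ or to the grid $w\mathbb Z+w/2$. (If $g=0$, let $r=y$.) At each vertex the two possible decreases sum to at least $w/2$. Choosing the better grid gives

$$\mathbb Er\le\mathbb Ey-\frac{w|X|}{4n}\le\mathbb Ey-\frac{\eta g^2}{32}.$$

Let $p=r+\eta f$, and order the vertices by increasing $r$. Since $\eta\le y\le1-2\eta$ and $w\le\eta$, the values of $p$ lie in $[0,1]$. The bound on $\mathbb Ep$ follows from the last display.

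To check (8), fix $v$. Put $z(u)=1-\eta f(u)$ for $u\prec v$, and $z(u)=r(u)$ for $u\succ v$. Subtracting $\eta Pf(v)$ from both sides turns (8) into $\sum_uP_{vu}(z(u)-y(v))\ge0$.

For $u\prec v$ we always have $z(u)-y(v)\ge\eta$. If $v\notin X$ and $u\succ v$, then $z(u)\ge r(v)=y(v)$. So (8) holds for $v\notin X$.

Now let $v\in X$ and $u\succ v$. If $y(u)\ge y(v)$, then $z(u)-y(v)\ge|y(u)-y(v)|-w$. Otherwise $y(v)-w\le r(v)\le r(u)\le y(u)<y(v)$, so $z(u)-y(v)\ge-w\ge|y(u)-y(v)|-2w$. Thus every $u\ne v$, earlier or later, satisfies $z(u)-y(v)\ge\eta|y(u)-y(v)|-2w$. Averaging over the in-neighbors of $v$ gives at least $\eta g/2-2w=0$. ∎

The proof of the next lemma adapts Kun's decomposition of bounded-degree graphs into expanders [14], which repeatedly takes a smallest poorly expanding set and smooths it. Kun's exceptional set grows with the degree. We bound it by a random-sign argument, so the estimates here do not depend on the degrees.

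**Lemma 4.3.** *$\omega=O(\gamma^{1/3})$, with an absolute implied constant.*

*Proof.* We first make $P$ doubly stochastic. By the second quantity in (7), the column sums of $P$ exceed 1 by at most $\gamma n$ in total. Scale each column whose sum exceeds 1 down to sum 1. Then add mass at intersections of deficient rows and deficient columns until all sums are 1.

The resulting matrix $\tilde P$ has $\sum_{v,u}|P_{vu}-\tilde P_{vu}|\le2\gamma n$. Define $\tilde\nabla$ using $\tilde P$. For every $f:V\to[0,1]$ we have $\|Pf-\tilde Pf\|\le2\gamma$ and $\tilde\nabla(f)\le\nabla(f)+2\gamma$. Hence $\tilde\nabla(\vartheta)\le3\gamma$, and

$$\tilde\nabla(\tilde Pf)\le\tilde\nabla(Pf)+2\|Pf-\tilde Pf\|\le7\gamma .$$

So, after replacing $\gamma$ by $7\gamma$, we may assume that $P$ is doubly stochastic.

Put $\beta=\gamma^{1/3}$ and

$$\partial X=\sum_{v\in X,\,u\notin X}P_{vu}=\partial(V\setminus X),\qquad\mathcal E(g)=\sum_{v,u}P_{vu}(g(v)-g(u))^2 .$$

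We refer to $P_{vu}$ as the weight of the ordered pair $(v,u)$.

*The exceptional set.* Take a maximal family of disjoint sets $X_i$ with $\mathcal E(P1_{X_i})>\beta^2|X_i|$, and let $Z$ be their union. Let $f=\sum_i\pm1_{X_i}$ with independent random signs. Since $f$ takes values in $[-1,1]$, we always have $\mathcal E(Pf)\le2n\nabla(Pf)\le4\gamma n$. The expectation of $\mathcal E(Pf)$ is $\sum_i\mathcal E(P1_{X_i})\ge\beta^2|Z|$. Hence $|Z|\le4\beta n$.

*The partition.* Start with $W=V\setminus Z$. As long as $W$ contains a set $X$ with $\partial X<|X|/12$, take a smallest one and let $g=P1_X$. Then $\sum_vg(v)=|X|$ and $\sum_v|g(v)-1_X(v)|=2\partial X$. By the maximality of the family, $\mathcal E(g)\le\beta^2|X|$.

Choose $s$ uniformly in $[1/3,2/3]$, and let $Y=\{v:g(v)>s\}$. We always have $|Y\triangle X|\le6\,\partial X<|X|/2$. A pair $(v,u)$ is separated by $Y$ with probability at most $3|g(v)-g(u)|$, and only if $g>1/3$ at one of its ends. Such pairs have total weight at most $6|X|$. By the Cauchy–Schwarz inequality, some $s$ gives

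$$2\,\partial Y\le3\sqrt{6|X|\,\mathcal E(g)}\le8\beta|X| .$$

Make $Q=Y\cap W$ a part and remove it from $W$. Note that $|X|/2<|Q|<3|X|/2$. When no such $X$ is left, the rest of $W$, if any, becomes one more part. Each vertex of $Z$ is a part by itself.

In every part $Q$,

$$\partial X'\ge|X'|/12\quad\text{whenever } X'\subseteq Q \text{ and }|X'|\le|Q|/2 .\tag{9}$$

This follows from the minimality of $X$, or from the stopping rule for the last part. It is trivial for singletons.

A pair whose ends lie in different parts either meets $Z$ or is separated by the set $Y$ of the part that was created first. Since $2\,\partial Y\le16\beta|Q|$, the total weight of these pairs is at most $2|Z|+16\beta n\le24\beta n$.

*Verifying (6).* Let $T\subseteq V$. In each part $Q$, let $X_Q$ be the smaller of $Q\cap T$ and $Q\setminus T$. By (9),

$$n\|1_T-\Pi1_T\|\le2\sum_Q|X_Q|\le24\sum_Q\partial X_Q\le24n\big(\nabla(1_T)+24\beta\big).$$

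Integrating over level sets gives $\|g-\Pi g\|\le24(\nabla(g)+24\beta)$ for every $g:V\to[0,1]$. In particular, $\|\vartheta-\Pi\vartheta\|$ and $\|Pf-\Pi Pf\|$ are $O(\beta)$ for every $f:V\to[0,1]$.

Finally, double stochasticity gives $\big|\sum_{v\in Q}(Pf(v)-f(v))\big|\le\partial Q$ for each part $Q$. So $\|\Pi Pf-\Pi f\|\le24\beta$, and (6) holds with $O(\beta)$ in place of $\omega$. ∎

**Theorem 4.4.** *There is an absolute constant $c'>0$ with the following property. Let $G$ be a digraph with minimum in-degree $\delta$, and suppose that $\kappa\le\vartheta(v)\le1-\kappa$ for all $v$, where $\kappa>0$. Then*

$$U(G)-4\sqrt\omega\,n\ \le\ \mathrm{opt}(G)\ \le\ U(G)-c'\kappa^3\omega^6n+\kappa^{-2}\delta^{-1/3}n .$$

*A deterministic polynomial-time algorithm finds a perfect target set that meets the upper bound.*

*Proof.* The lower bound is Lemma 4.1. For the upper bound let $\eta=\kappa/2$, and apply Lemma 4.2 to three functions. Savings are measured relative to $\mathbb E\vartheta$.

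- The function $f=0$ saves $\eta\nabla(\vartheta)^2/32$.
- The indicator of the columns of $P$ with sum above 1 attains the second quantity in (7). It saves at least $\eta$ times that quantity.
- The third quantity is half the $\infty\to1$ norm of the linear map $f\mapsto\big(P_{vu}(Pf(v)-Pf(u))/n\big)_{v,u}$, because this map vanishes on constants. Alon and Naor [3] give a deterministic polynomial-time algorithm that finds a sign vector attaining the $\infty\to1$ norm of a matrix up to an absolute constant factor. Let $f$ be the corresponding 0–1 function, replaced by $1-f$ if necessary so that $\mathbb EPf\ge\mathbb Ef$. Since $\nabla(y)+\nabla(\vartheta)\ge\eta\nabla(Pf)$, either this function or $f=0$ saves at least $\eta^3\nabla(Pf)^2/128$.

The best of the three fractional solutions has $\mathbb Ep\le\mathbb E\vartheta-\Omega(\kappa^3\gamma^2)$. By Lemma 4.3, this is at most $\mathbb E\vartheta-c'\kappa^3\omega^6$.

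It remains to round $p$. Let $\alpha=1/\lfloor\delta^{1/3}\rfloor$, and seed each vertex $u$ independently with probability $p(u)+\alpha(1-p(u))$. Let $Y_v$ be the fraction of the in-neighbors of $v$ that are seeded or precede $v$. By (8), its mean is at least $\vartheta(v)+\alpha\kappa$. Its variance is at most $1/(4\delta)$. By Chebyshev's inequality, $Y_v<\vartheta(v)$ with probability at most $1/(4\delta\alpha^2\kappa^2)$.

Seed also the vertices with $Y_v<\vartheta(v)$. Induction along $\prec$ shows that the result is a perfect target set. Its expected size is at most

$$U(G)-c'\kappa^3\omega^6n+\Big(\frac1\delta+\alpha+\frac1{4\delta\alpha^2\kappa^2}\Big)n .$$

Since $\delta^{-1/3}\le\alpha\le2\delta^{-1/3}$ and $\kappa\le1/2$, the bracket is at most $\kappa^{-2}\delta^{-1/3}$. The probabilities $\Pr[Y_v<\vartheta(v)]$ can be computed by dynamic programming, also after some choices have been fixed. The method of conditional expectations therefore makes the algorithm deterministic. ∎

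Comparing the two sides of Theorem 4.4 gives the following.

**Corollary 4.5.** *Fix $\kappa>0$, and consider digraphs whose relative thresholds lie in $[\kappa,1-\kappa]$.*

*(i) Along any sequence with $\delta\to\infty$, we have $\mathrm{opt}(G)=U(G)-o(n)$ if and only if $\omega(G)\to0$. In particular, this characterizes the sequences that need $(1/2-o(1))n$ seeds under majority or strict majority thresholds.*

*(ii) If $\mathrm{opt}(G)\le U(G)-\epsilon n$, and $\delta$ is large enough in terms of $\kappa$ and $\epsilon$, then a perfect target set of size at most $U(G)-\Omega(\kappa^3\epsilon^{12}n)$ can be found in polynomial time.*

For regular graphs of large degree $d$ and thresholds $\lceil\vartheta d\rceil$, the ratio obtained in [1] is $2\vartheta^2/(2\vartheta-1)$. Corollary 3.3 shows that its order of magnitude cannot be improved. Its value can.

**Corollary 4.6.** *For every constant $\vartheta\in(1/2,1)$ there are $\mu>0$ and $d_0$ such that Minimum Perfect Target Set in $d$-regular graphs with $d\ge d_0$ and thresholds $\lceil\vartheta d\rceil$ has a polynomial-time approximation with ratio $2\vartheta^2/(2\vartheta-1)-\mu$.*

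*Proof.* Let $\ell=1-1/(2\vartheta)$. Then $\ell<\vartheta$, $\mathrm{opt}(G)\ge\ell n$, and the ratio to beat is $\vartheta/\ell$. As $d\to\infty$, the algorithm of Theorem 4.4 returns at most $(\vartheta+o(1))n$ seeds. This suffices when $\mathrm{opt}(G)\ge(\ell+\vartheta)n/2$. Otherwise, by Corollary 4.5(ii), it returns at most $(\vartheta-\mu')n$ seeds, where $\mu'>0$ depends only on $\vartheta$. ∎

**Remark:** The case $t(v)=\deg_{\rm in}(v)$, which Corollary 4.5 excludes, behaves differently. There Svensson [19] showed that it is Unique Games hard to distinguish $\mathrm{opt}(G)\le\epsilon n$ from $\mathrm{opt}(G)\ge(1-\epsilon)n$.
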